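# Kernel Smoothing Decouples the Folds: Inference for Heterogeneous Treatment Effects with Arbitrarily Weak Machine Learning Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheidegger, Guo and Bühlmann (2025) construct Anderson–Rubin type confidence sets for a heterogeneous treatment effect by kernel smoothing a cross-fitted score with a machine learning instrument. Their theory needs the instrument to be strong enough to be learned with vanishing relative error. Otherwise the folds can remain dependent, which is known to distort cross-fitted tests. We show that kernel smoothing removes this dependence. Suppose that the covariate adjustments are accurate and that the learned effect of the instrument varies slowly on the scale of the bandwidth. Then the unmodified sets have asymptotically exact coverage outside a vanishing fraction of target values. This holds at every instrument strength, including zero, and without any stability condition on the learner. Neither the slow variation nor the exceptional set can be dropped, but rounding one covariate before training removes the need for both. The main tool is a dimension-free decoupling inequality for cross-fitting.

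## 1 Introduction

Instrumental variables (IV) identify causal effects from observational data, and machine learning can find the transformation of an instrument that best predicts the treatment. Suppose, for example, that we use college proximity to study how the return to education varies with age. Only individuals near a given age are informative about the effect at that age, so the instrument is often weak. A learned instrument may then consist largely of noise from the sample on which it is used. Cross-fitting makes each fold independent of its own instrument, but it does not make the contributions of different folds independent.

### 1.1 Our Contribution

We consider $N$ i.i.d. observations from

$$Y_i=\beta(V_i)D_i+g(X_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid Z_i,X_i]=0, \tag{1}$$

with an endogenous treatment $D_i$, an instrument $Z_i$ and covariates $X_i=(V_i,U_i)$, where $V_i$ is univariate. Scheidegger, Guo and Bühlmann [17] learn $f(Z,X)=\mathbb E[D\mid Z,X]$ by cross-fitting, localize at $V=v$ with a bandwidth $h$, and invert a score test to obtain a robust confidence set for $\beta(v)$.

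Their proof replaces the learned instrument by the true one. It requires $\|\hat f-f\|_{L_2}=o_P(h^{1/2}\sigma_Q(v))$, where $\sigma_Q^2(v)$ is the local IV strength (their Assumption 5). Even at the parametric rate this excludes $\sigma_Q^2(v)\lesssim 1/(Nh)$, the range in which a robust set is most needed. Yet their simulations (Appendix E.1 there) show nearly nominal coverage down to an irrelevant instrument.

In that analysis the kernel only tightens the rate conditions. We ask whether it also helps: *does localizing in $V$ remove the dependence between the folds?* The answer depends on how finely the learner resolves $V$.

1. If the fitted interaction between $Z$ and $V$ varies slowly on the scale $h$, the set of [17] has asymptotically exact coverage at all but a vanishing fraction of the values $v$, whatever the IV strength (Theorem 3). The corresponding set for a constant effect can undercover with the same learner (Proposition 1).
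2. If $V$ is rounded to a grid much coarser than $h$ before $f$ is learned, coverage is asymptotically exact at a given $v$, with no slow variation condition. The local power is the same as if the fitted instruments were independent of the data (Theorem 4).
3. For every fixed $L$, a learner with resolution $Lh$ can undercover at every $v$. Exceptional values of $v$ can occur even when the fit does not involve $V$ (Proposition 5).

### 1.2 Weak and Learned Instruments

With a fixed instrument, the Anderson–Rubin test [1] is valid at any IV strength [18]. With a learned instrument, the double machine learning argument [7] needs the instrument to converge, and the robust sets of [17, 19] rest on convergence rates for the first stage. Chen, Chen and Lewis [6] instead combine foldwise tests by a Bonferroni correction. For linear first stages with many instruments, using observations both for training and for evaluation is known to add a variance term [5, 15].

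### 1.3 Dependence Between Folds

The dependence is negligible for sufficiently stable learners [2, 4]. It can also be avoided by training each fold only on earlier folds [13], at the cost of training data. Two recent papers are closest to ours. Fava [8] proves asymptotic normality under stability and locality conditions on the learner, with a variance that must be corrected for the correlation between folds. He and Yan [11] derive non-normal limits and recalibrate the test for learners governed by finitely many asymptotically linear coefficients. We need no recalibration, and Theorem 3 assumes neither stability nor a finite-dimensional learner.

The phenomenon resembles "whitening by windowing" for time series [10], but no mixing is available here, because a single observation may change the entire fit. Our decoupling inequality borrows the device of duplicating one row in a Cauchy–Schwarz step from multiparty communication complexity [3]. Hiding part of the data from the learner, as in Theorem 4, is related to masking [12]. Coverage on average over $v$, or at most values of $v$, is familiar from [16, 9].

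### 1.4 Outline

Section 2 shows what goes wrong for a homogeneous effect. Section 3 contains the main results, and Section 4 applies them to concrete learners. Technical conditions and proofs are in the appendix.

### 1.5 Notation

The law of $W=(Y,D,Z,X)$, including the dimensions of $Z$ and $U$, may depend on $N$. Norms and population moments of fitted functions refer to a fresh observation, with the fit held fixed. All fitted functions have finite fourth moments. The folds and any random seeds are independent of the data. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

## 2 Homogeneous Treatment Effect

### 2.1 Construction

Let $\phi(X)=\mathbb E[D\mid X]$ and $l(X)=\mathbb E[Y\mid X]$. Fix $K\ge2$ and split the sample into folds $I_1,\dots,I_K$ of size $n=N/K$. Using only data outside $I_k$, compute estimates $\hat f^k$ and $\hat l^k$, and two estimates $\hat\phi_1^k,\hat\phi_2^k$ of $\phi$. The learned instrument is $r^k=\hat f^k-\hat\phi_2^k$. For $i\in I_k$ put

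$$\psi_i(\gamma)=\big(Y_i-\hat l^k(X_i)-\gamma(D_i-\hat\phi_1^k(X_i))\big)\,r^k(Z_i,X_i),\qquad T(\gamma)=\frac{\sum_i\psi_i(\gamma)}{\big(\sum_i\psi_i(\gamma)^2\big)^{1/2}},$$

with $0/0=0$. After rearranging, the robust set of [17] for a constant $\beta$ is $\{\gamma:|T(\gamma)|\le z_{\alpha,N}\}$, where $z_{\alpha,N}=z_\alpha(1+z_\alpha^2/N)^{-1/2}$.

### 2.2 An Irrelevant Instrument

**Example.** Let $V$, $U$ and $Z$ be uniform on $[0,1]$, $\{1,\dots,p\}$ and $\{-1,1\}$, respectively. Let $(\epsilon,D)$ be standard bivariate normal with correlation $\rho\ne0$, and let these four components be independent. Set $Y=\epsilon$, so that $\beta=f=0$, and use the true values $\hat l^k=\hat\phi_1^k=\hat\phi_2^k=0$. For an interval $A\subset[0,1]$, the first-stage slope in group $u$ is estimated by

$$\hat a_A^k(u)=\frac{p}{(N-n)|A|}\sum_{i\notin I_k}Z_iD_i\,\mathbf 1\{U_i=u,\ V_i\in A\}.$$

**Proposition 1.** *In the Example, let $\hat f^k(Z,X)=Z\hat a^k_{[0,1]}(U)$. As $N\to\infty$ followed by $p\to\infty$, $T(\beta)$ converges in distribution to $\mathcal N(0,1+\rho^2)$.*

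For $|\rho|$ near one, the nominal 95% set thus has coverage near 83%. The factor $1+\rho^2$ is known in related problems [5, 11], and we record it for comparison.

## 3 Heterogeneous Treatment Effect

### 3.1 Robust Confidence Sets

**Assumption 1.** The kernel $\kappa$ is bounded and symmetric, integrates to one, is positive on $(-1/2,1/2)$ and vanishes elsewhere. The bandwidth satisfies $Nh\to\infty$ and $Nh^5\to0$.

Define $T(\gamma,v)$ like $T(\gamma)$, with $\psi_i(\gamma)$ replaced by $\psi_i(\gamma)\kappa((V_i-v)/h)$. The robust set of [17] is

$$\mathcal C(v)=\{\gamma:|T(\gamma,v)|\le z_{\alpha,N}\}.$$

### 3.2 Theory

Fix a compact interval $J$ of positive length. A *random target* is a value $v$ drawn uniformly from $J$, independently of the data and the fits. At a random target, $o_P$ and $O_P$ refer to the joint law.

Let $B(v)=(v-h/2,v+h/2)$ and $\pi_v=\mathbb P(V\in B(v))$. Write $\mathbb E_v$ for expectation given $V\in B(v)$, and $\|a\|_{q,v}=(\mathbb E_v|a|^q)^{1/q}$. Define

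$$b^k=\mathbb E[r^k\mid X],\qquad \zeta^k=r^k-b^k=\hat f^k-\mathbb E[\hat f^k\mid X],$$

$$e^k=|\hat l^k-l|+|\hat\phi_1^k-\phi|,\qquad \tau_v^2=\sum_{k}\|r^k\|_{2,v}^2 .$$

Thus $b^k$ is the error made in centering the learned instrument, and $\tau_v$ is the local size of the learned instruments. The latter is typically positive even when $f=\phi$.

**Assumption 2** (at a fixed or random target $v$). We have $\mathbb P(\tau_v>0)\to1$, and for each $k$:

1. $\|r^k\|_{4,v}=O_P(\tau_v)$.
2. Both $\|e^k\|_{4,v}$ and $\|b^k\|_{2,v}/\tau_v$ are $o_P(1)$, and $\|e^k\|_{2,v}\,\|b^k\|_{2,v}/\tau_v=o_P((Nh)^{-1/2})$.
3. $\min\{\|f-\phi\|_{2,v},\ \|\hat f^k-f\|_{2,v}\}=o_P((Nh^3)^{-1/2})$.

**Remark 2.** Assertion 2 measures the centering error relative to the learned instrument, as in [14]. Section 4 gives constructions for which the size of the instrument cancels from this ratio.

Assertion 3 only controls smoothing bias. It is automatic if $h\ll N^{-1/3}$, and also if $\|f-\phi\|_{2,v}^2\lesssim1/(Nh)$. For the bandwidth $h\asymp N^{-2/7}$ used in [17], the rate $o_P(N^{-1/14})$ for $\hat f^k$ suffices at every strength.

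At a random target, global errors bound local ones, since Fubini's theorem gives $\int_J\|a\|_{q,v}^q\,dv\le C\|a\|_{L_q}^q$. With strong instruments, global $L_2$ errors of order $N^{-1/5}$ therefore meet the two rate requirements. For a given $v$, the product condition in [17] corresponds to errors smaller than $N^{-3/10}$.

The key quantity is the change in the fitted effect of the instrument when $V$ moves by one bandwidth:

$$\omega_v^k=\inf_{a}\big\|\hat f^k(Z,V+h,U)-\hat f^k(Z,V,U)-a(X)\big\|_{2,v},$$

where the infimum is over all measurable functions of $X$.

**Assumption 3.**

1. The total variation distance between the laws of $(V,U,Z,\epsilon)$ and $(V+h,U,Z,\epsilon)$ tends to zero.
2. At a random target, $\omega_v^k=o_P(\tau_v)$ for each $k$.

By $L_1$-continuity of translations, assertion 1 holds for every fixed law with a density relative to the product of Lebesgue measure for $V$ and a $\sigma$-finite measure. It does not involve $D$, so the first stage may vary freely with $N$. The remaining moment and smoothness conditions are collected in Assumption 4 in Appendix A. None of them bounds the IV strength from below.

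**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and let Assumption 2 hold at a random target. Then*

$$\int_J\big|\mathbb P\big(\beta(v)\in\mathcal C(v)\big)-(1-\alpha)\big|\,dv\to0 .$$

*Moreover, the realized fraction of covered targets satisfies*

$$\frac1{|J|}\int_J\mathbf 1\{\beta(v)\in\mathcal C(v)\}\,dv\to1-\alpha\quad\text{in probability.}$$

#### 3.2.1 Inference at a Given Target

For a given $v$, we restrict the input of the learner instead of its output. Write $\kappa_v=\kappa((V-v)/h)$ and

$$s_v^k=\kappa_v\,\epsilon\,\zeta^k,\qquad \sigma_{k,v}=\|s_v^k\|_{2,v},\qquad\sigma_v^2=\sum_k\sigma_{k,v}^2 .$$

For a deterministic sequence $\Delta\to0$, define the noncentrality

$$\nu=\frac{\Delta\sqrt{n\pi_v}}{\sigma_v}\sum_k\mathbb E_v\big[\kappa_v(f-\phi)\zeta^k\big].$$

**Theorem 4.** *Fix $v\in J$ and let Assumptions 1, 2 and 4 hold. Suppose that $\hat f^k$ is trained on $(\tilde W_i)_{i\notin I_k}$, where $\tilde W$ is a nonrandom function of $W$ with*

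$$\mathbb E_v\big[\mathbb P(V\in B(v)\mid\tilde W)\big]\to0. \tag{2}$$

*Then*

$$\mathbb P\big(\beta(v)-\Delta\in\mathcal C(v)\big)=\mathbb E\big[\Phi(z_\alpha-\nu)-\Phi(-z_\alpha-\nu)\big]+o(1).$$

*In particular, $\mathbb P(\beta(v)\in\mathcal C(v))\to1-\alpha$.*

The leading case is $\tilde W=(H\lfloor V/H\rfloor,U,Z,D)$ with $H\gg h$. If the conditional density of $V$ given $(U,Z,D)$ varies by a bounded factor within each bin, the left side of (2) is $O(h/H)$. The other three nuisance estimates may use the exact $V$.

If $\|\hat f^k-f\|_{2,v}=o_P(\|f-\phi\|_{2,v})$, then replacing $\zeta^k$ by $f-\phi$ changes $\nu$ by a factor $1+o_P(1)$. The local power is then that of the true optimal instrument.

#### 3.2.2 Sharpness

**Proposition 5.** *In the Example, let Assumption 1 hold, let $J\subset(0,1)$ and fix an integer $L\ge1$. There are $p$ and $\eta>0$ with the following properties.*

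1. *Divide $[0,1]$ into consecutive bins of length $Lh$, let $A(V)$ be the bin containing $V$, and take $\hat f^k=Z\hat a^k_{A(V)}(U)$. All conditions of Theorem 3 other than Assumption 3.2 hold, and $\omega_v^k=0$ outside a fraction $2/L+o(1)$ of $J$. Yet $\limsup_N\mathbb P(\beta(v)\in\mathcal C(v))\le1-\alpha-\eta$ for every $v\in J$.*
2. *Fix $v^*\in J$ and take $\hat f^k=Z\hat a^k_{B(v^*)}(U)$. All conditions of Theorem 3 hold. Yet $\limsup_N\mathbb P(\beta(v^*)\in\mathcal C(v^*))\le1-\alpha-\eta$.*

Hence, for fits that are constant in $V$ on bins of length $H$, the condition $H/h\to\infty$ suffices, and no fixed lower bound on $H/h$ does.

### 3.3 A Decoupling Inequality

Arrange the data in an array whose rows are the folds and whose columns are $L$ adjacent kernel windows. Under Assumption 3, fold $k$ applies essentially the same instrument in every column. That instrument may depend on the other rows in any way, so it can be tailored to a particular column, as in Proposition 5.2. The next lemma shows that it cannot be tailored to most columns at once.

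**Lemma 6.** *Let $(\xi_{kw})_{k\le K,\,w\le L}$ be independent random elements, and let $\xi_{-k}$ be the array without row $k$. Let $x_{kw}$ be a function of $\xi_{kw}$ whose law $\mu$ does not depend on $(k,w)$. Let $F_k(x;\xi_{-k})$ be any measurable complex functions with $|F_k|\le1$. Put*

$$F_k^0=\int F_k(x;\xi_{-k})\,\mu(dx),\qquad \Pi_w=\prod_kF_k(x_{kw};\xi_{-k}),\qquad\Pi_0=\prod_kF_k^0 .$$

*For $K\ge2$ let $\delta_K=1/(2^K-2)$. There is a constant $C_K$, depending only on $K$, such that for all numbers $|\vartheta_w|\le1$,*

$$\frac1L\sum_{w=1}^L\big|\mathbb E(\Pi_w-\Pi_0)\big|\le C_KL^{-\delta_K},\qquad \mathbb E\Big|\frac1L\sum_{w=1}^L\vartheta_w(\Pi_w-\Pi_0)\Big|^2\le C_KL^{-\delta_K}.$$

The bounds depend neither on the sample spaces nor on the complexity of the $F_k$.

## 4 Applications

**Additive models and trees.** If $\hat f^k$ is the sum of a function of $(Z,U)$ and a function of $X$, then $\omega_v^k=0$. This includes the additive models used in [17]. For a tree ensemble, $\omega_v^k=0$ unless a split point on $V$ lies in $(v-h/2,v+3h/2)$. Assumption 3.2 therefore holds if there are $o_P(1/h)$ such split points, however many splits are made on $Z$ and $U$. It also holds for any fit that is evaluated at $H\lfloor V/H\rfloor$ with $H\gg h$.

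**Least squares.** Let $\hat f^k=\hat\theta^\top t(Z,X)+\hat a(X)$ for a feature vector $t$. Following Remark 2 of [17], obtain $\hat\phi_2^k$ by regressing the fitted values on a linear space of functions of $X$, which we take to contain $\hat a$. If $\hat t(X)$ is the corresponding regression of $t$, then

$$r^k=\hat\theta^\top(t-\hat t),\qquad b^k=\hat\theta^\top(\mathbb E[t\mid X]-\hat t).$$

The length of $\hat\theta$ cancels from $\|b^k\|_{2,v}/\|r^k\|_{2,v}$, which bounds the ratio in Assumption 2.2.

**Binary instruments.** Here the same cancellation is available for every learner. Let $Z\in\{0,1\}$ and $p_Z(X)=\mathbb P(Z=1\mid X)\in[c,1-c]$. Let $\hat p_Z^k\in[0,1]$ be fitted outside $I_k$. Put $\hat a^k=\hat f^k(1,\cdot)-\hat f^k(0,\cdot)$ and $\hat\phi_2^k=\hat f^k(0,\cdot)+\hat a^k\hat p_Z^k$.

**Corollary 7.** *Let Assumptions 1, 3.1 and 4 hold with $h\ll N^{-1/3}$, and let $\hat l^k,\hat\phi_1^k,\hat p_Z^k$ have $L_4$ errors $O_P(N^{-1/6})$. Suppose that $\hat a^k$ is piecewise constant in $V$, with $o_P(1/h)$ breakpoints in total. Suppose also that, at a random target, $\mathbb P(\|\hat a^k\|_{2,v}>0)\to1$ and $\|\hat a^k\|_{4,v}=O_P(\|\hat a^k\|_{2,v})$. Then the conclusions of Theorem 3 hold.*

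*Proof.* We have $r^k=\hat a^k(Z-\hat p_Z^k)$ and $b^k=\hat a^k(p_Z-\hat p_Z^k)$. Thus $|r^k|\le|\hat a^k|$ and $\|r^k\|_{2,v}\ge c\|\hat a^k\|_{2,v}$. Hölder's inequality gives $\|b^k\|_{2,v}/\tau_v=O_P(N^{-1/6})$. Since $N^{-1/3}\ll(Nh)^{-1/2}$, Assumption 2 follows by Remark 2. Assumption 3.2 holds as for trees. ∎

The corollary assumes nothing about the accuracy of $\hat f^k$ or the relevance of $Z$.

## 5 Discussion

The heterogeneous robust set is valid under weak instruments in situations where the homogeneous one is not. What matters is the resolution of the first stage in $V$ relative to the bandwidth. For learners of unknown resolution, such as fully grown forests, Theorem 4 suggests rounding $V$ before training.

The results are asymptotic. The exponent $\delta_K$ is small for large $K$, and we do not know its best value.

We have treated a single partition into folds. The simulations in [17] aggregate several partitions by taking separate medians of numerators and standard errors, and our theorems do not cover that rule. They do cover averaging the fitted functions over a fixed number of partitions whose common refinement has cells of equal size. In that case the cells serve as folds and the assumptions refer to the averaged fits.

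## Appendix A Technical Conditions

**Assumption 4.** There is a fixed open interval $J^+\supset J$ such that:

1. On $J^+$, the density of $V$ satisfies $c\le p_V\le C$.
2. On $\{V\in J^+\}$, we have $\mathbb E[\epsilon^2\mid Z,X]\ge c$, $\mathbb E[\epsilon^4\mid Z,X]\le C$ and $\mathbb E[(D-\phi)^4\mid V]\le C$.
3. On $J^+$, we have $|\beta|,|\beta'|,|\beta''|\le C$, and $\Lambda^{1/2}$ is $C$-Lipschitz, where $\Lambda(t)=\mathbb E[(f-\phi)^2\mid V=t]\,p_V(t)$.

In particular $\pi_v\asymp h$. The function $\Lambda$ may vanish anywhere or everywhere.

## Appendix B Proofs of Lemma 6 and Theorems 3 and 4

### B.1 Proof of Lemma 6

Let $A_K(L)$ be the supremum of $\sum_w|\mathbb E(\Pi_w-\Pi_0)|$ over all arrays with $K$ rows and at most $L$ columns, and over all admissible functions. Clearly $A_1(L)=0$. We claim that for $K\ge2$ and $1\le m\le L$,

$$A_K(L)^2\le K^2L\,\big(2\lceil L/m\rceil A_{K-1}(m)+m\big). \tag{3}$$

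Replacing one factor at a time writes $\Pi_w-\Pi_0$ as the sum over $j\le K$ of

$$\big(F_j(x_{jw};\xi_{-j})-F_j^0\big)P_w,\qquad P_w=\prod_{k\ne j}H_k(x_{kw};\xi_{-k}),$$

where $H_k=F_k^0$ for $k<j$ and $H_k=F_k$ for $k>j$. Fix $j$, and let $c_w$ be the expectation of this term.

Draw $(x_k^*)_{k\ne j}$ i.i.d. from $\mu$, independently of the array, and put $P_*=\prod_{k\ne j}H_k(x_k^*;\xi_{-k})$. For a set $R$ of columns, let $E_R$ denote conditional expectation given $\xi_{-j}$, $x^*$ and $(\xi_{jw})_{w\in R}$. In this proof, $\|\cdot\|$ is the $L_2$ norm.

Partition the columns into $\lceil L/m\rceil$ blocks of size at most $m$. Let $S$ be a block and $w\in S$. The factor $F_j(x_{jw};\xi_{-j})-F_j^0$ is fixed by $E_S$, is annihilated by $E_\emptyset$, and has norm at most one. Hence

$$|c_w|^2\le\|(E_S-E_\emptyset)P_w\|^2=\|E_SP_w\|^2-\|E_\emptyset P_w\|^2. \tag{4}$$

Take $R\in\{S,\emptyset\}$. Let $\xi'$ be the array obtained by independently redrawing the entries of row $j$ outside $R$, and set $\tilde H_k(x)=H_k(x;\xi_{-k})\overline{H_k(x;\xi'_{-k})}$. Then

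$$\|E_RP_w\|^2=\mathbb E\prod_{k\ne j}\tilde H_k(x_{kw}),\qquad\|E_RP_*\|^2=\mathbb E\prod_{k\ne j}\int\tilde H_k\,d\mu .$$

Condition on both versions of row $j$ and on all columns outside $S$. What remains is an independent array with $K-1$ rows and at most $m$ columns. The function $\tilde H_k$ depends neither on row $k$ nor on the choice of $w\in S$. Therefore

$$\sum_{w\in S}\Big|\|E_RP_w\|^2-\|E_RP_*\|^2\Big|\le A_{K-1}(m).$$

Together with (4), this gives

$$\sum_{w\in S}|c_w|^2\le2A_{K-1}(m)+m\,\|(E_S-E_\emptyset)P_*\|^2 .$$

For disjoint blocks, independence gives $E_SE_{S'}=E_\emptyset$. The projections $E_S-E_\emptyset$ are thus mutually orthogonal, and $\sum_S\|(E_S-E_\emptyset)P_*\|^2\le\|P_*\|^2\le1$. Summing over blocks, applying Cauchy–Schwarz in $w$ and summing over $j$ proves (3).

For $K=2$, the choice $m=1$ gives $A_2(L)\le2L^{1/2}$. If $A_{K-1}(m)\le Cm^{1-\delta}$, the choice $m=\lceil L^{1/(1+\delta)}\rceil$ gives $A_K(L)\le C'L^{1-\delta/(2+2\delta)}$. Since $1/\delta_K=2+2/\delta_{K-1}$, the first bound follows by induction.

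For the second bound, fix $w'$ and condition on column $w'$. The complex conjugates of $\Pi_{w'}$ and $\Pi_0$ are then products of $K$ factors bounded by one, the $k$th of which does not depend on row $k$. Absorbing these factors into the $F_k$ yields

$$\sum_{w\ne w'}\Big|\mathbb E\big[(\Pi_w-\Pi_0)\overline{(\Pi_{w'}-\Pi_0)}\big]\Big|\le2A_K(L).$$

Each diagonal term is at most 4, so the second moment in the lemma is at most $(4+2A_K(L))/L$. ∎

### B.2 Two Lemmas

If a function $a$ is determined by $v$ and the data outside $I_k$, the conditional Chebyshev and Markov inequalities give

$$\sum_{i\in I_k}a(W_i)=n\,\mathbb Ea+O_P\big((n\,\mathbb Ea^2)^{1/2}\big),\qquad\sum_{i\in I_k}|a(W_i)|=O_P(n\,\mathbb E|a|). \tag{5}$$

These bounds concern one fold at a time and need no independence between the fold contributions. Define

$$M(v)=\frac1{\sigma_v\sqrt{n\pi_v}}\sum_k\sum_{i\in I_k}s_v^k(W_i).$$

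Since $\mathbb Es_v^k=0$, (5) gives $M(v)=O_P(1)$.

**Lemma 8.** *Under Assumptions 1, 2 and 4, at a fixed or random target, we have $\sigma_v\le C\tau_v$, $\tau_v=O_P(\sigma_v)$ and $\|s_v^k\|_{4,v}=O_P(\sigma_v)$. Moreover,*

$$T(\beta(v)-\Delta,v)=(1+o_P(1))\,(M(v)+\nu)+o_P(1).$$

*Proof.* We have $\sum_k\|\zeta^k\|_{2,v}^2=\tau_v^2(1-o_P(1))$ and $\|\zeta^k\|_{4,v}\le2\|r^k\|_{4,v}=O_P(\tau_v)$. Also $\|s_v^k\|_{q,v}\le C\|\zeta^k\|_{q,v}$ for $q=2,4$. For $\eta>0$,

$$\sigma_v^2\ge c\eta^2\sum_k\Big(\|\zeta^k\|_{2,v}^2-\|\zeta^k\|_{4,v}^2\,\big(\mathbb E_v\mathbf 1\{\kappa_v<\eta\}\big)^{1/2}\Big).$$

The last expectation tends to zero as $\eta\to0$, uniformly in $v$ and $N$. This proves the three norm bounds.

Let $\gamma=\beta(v)-\Delta$ and $d^k=l-\hat l^k-\gamma(\phi-\hat\phi_1^k)$, so that $|d^k|\le Ce^k$. By (1), $Y-l=\beta(V)(D-\phi)+\epsilon$. The summands of $T(\gamma,v)$ in fold $k$ are therefore the values of $s_v^k+R^k$, where

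$$R^k=\kappa_v\big[\epsilon b^k+(\beta(V)-\gamma)(D-\phi)r^k+d^kr^k\big].$$

Hölder's inequality gives

$$\|R^k\|_{2,v}\le C\|b^k\|_{2,v}+C\big(h+|\Delta|+\|e^k\|_{4,v}\big)\|r^k\|_{4,v}=o_P(\sigma_v).$$

Conditioning on $(Z,X)$ and then on $X$ gives

$$\mathbb E_vR^k=\Delta\,\mathbb E_v[\kappa_v(f-\phi)\zeta^k]+\mathbb E_v[\kappa_vd^kb^k]+\mathcal B(\zeta^k),$$

where $\mathcal B(\zeta)=\mathbb E_v[\kappa_v(\beta(V)-\beta(v))(f-\phi)\zeta]$. The middle term is $o_P(\sigma_v/\sqrt{Nh})$ by Assumption 2.2.

For the last term, put $\lambda=\|f-\phi\|_{2,v}\le C$ and $\lambda'=\|\hat f^k-f\|_{2,v}$. Note that $\|\zeta^k-(f-\phi)\|_{2,v}\le\lambda'$, and that $|\mathcal B(\zeta)|\le Ch\lambda\|\zeta\|_{2,v}$ for every $\zeta$. Assumption 4.3 implies

$$|\Lambda(v+t)-\Lambda(v-t)|\le C|t|\big(\Lambda^{1/2}(v+t)+\Lambda^{1/2}(v-t)\big).$$

Expanding $\beta$ to second order and using the symmetry of $\kappa$, we obtain

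$$|\mathcal B(f-\phi)|\le \frac{Ch^2}{\pi_v}\int_{B(v)}(\Lambda^{1/2}+\Lambda)\le Ch^2\lambda .$$

If $\lambda'<\lambda/2$, then $\lambda\le2\|\zeta^k\|_{2,v}$ and $|\mathcal B(\zeta^k)|\le C(h^2+h\lambda')\lambda$. Otherwise $\lambda\le2\min(\lambda,\lambda')$, and we use $|\mathcal B(\zeta^k)|\le Ch\lambda\|\zeta^k\|_{2,v}$. In both cases

$$|\mathcal B(\zeta^k)|\le C\big(h^2+h\min(\lambda,\lambda')\big)\tau_v=o_P(\sigma_v/\sqrt{Nh}).$$

By (5), the numerator of $T(\gamma,v)$ is thus $\sigma_v\sqrt{n\pi_v}\,(M(v)+\nu+o_P(1))$. Again by (5),

$$\sum_{k}\sum_{i\in I_k}s_v^k(W_i)^2=n\pi_v\sigma_v^2+O_P(\sqrt{n\pi_v}\,\sigma_v^2),\qquad\sum_k\sum_{i\in I_k}R^k(W_i)^2=o_P(n\pi_v\sigma_v^2).$$

By the triangle inequality, the denominator is $\sigma_v\sqrt{n\pi_v}\,(1+o_P(1))$. ∎

Let $\mu_v$ be the law of $(V-v,U,Z,\epsilon)$ given $V\in B(v)$, and regard $s_v^k$ as a function of this vector. For a random target put $v_w=v+wh$. For fixed $w$, the laws of $v_w$ and $v$ are at total variation distance $O(h)$. Assumptions 2 and 3.2 and Lemma 8 therefore also hold at $v_w$.

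**Lemma 9.** *Under the conditions of Theorem 3, fix an integer $w\ge1$. Then $\pi_{v_w}/\pi_v\to1$ and $\sigma_{v_w}/\sigma_v\to1$ in probability. There is a coupling $(x,y)$ of $\mu_v$ and $\mu_{v_w}$, not depending on the data, such that for each $k$, with $v$ and the fits held fixed,*

$$\mathbb E\big(s_{v_w}^k(y)-s_v^k(x)\big)^2=o_P(\sigma_v^2).$$

*Proof.* By composing couplings, it suffices to take $w=1$. Fubini's theorem and Assumption 3.1 give

$$\int_J\|\pi_v\mu_v-\pi_{v_1}\mu_{v_1}\|_{TV}\,dv=o(h).$$

Hence $\pi_{v_1}/\pi_v\to1$ in probability, and under the maximal coupling the event $A=\{x=y\}$ satisfies $\mathbb P(A^c)=o_P(1)$.

Put $\tau=\tau_v+\tau_{v_1}$. Let $\zeta$ and $\zeta'$ be the values of $\zeta^k$ at the observations represented by $x$ and $y$. By the definition of $\omega_v^k$, on $A$ we have $\zeta'-\zeta=a_0(x)+a_1(x)$, where $a_0$ depends only on the coordinates $(V-v,U)$ and $\mathbb Ea_1(x)^2\le(\omega_v^k)^2$.

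Since $\mathbb E[\zeta^k\mid X]=0$, both $\zeta\operatorname{sign}a_0(x)$ and $\zeta'\operatorname{sign}a_0(y)$ have mean zero. Let $\eta=\mathbb E[(|\zeta|+|\zeta'|)\mathbf 1_{A^c}]$, which is at most $\tau\,\mathbb P(A^c)^{1/2}$. Then

$$\mathbb E[|a_0(x)|\mathbf 1_A]=\mathbb E\big[(\zeta'-\zeta-a_1(x))\operatorname{sign}a_0(x)\,\mathbf 1_A\big]\le\eta+\omega_v^k .$$

It follows that $\|\zeta'-\zeta\|_1\le2(\eta+\omega_v^k)=o_P(\tau)$. The $L_4$ norm is $O_P(\tau)$, so the inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ gives $\|\zeta'-\zeta\|_2=o_P(\tau)$.

On $A$, the two scores have the same kernel weight and the same $\epsilon$. Therefore

$$\|s_{v_1}^k(y)-s_v^k(x)\|_1\le C\|\zeta'-\zeta\|_2+C\tau\,\mathbb P(A^c)^{1/2}=o_P(\tau).$$

Interpolating once more, the $L_2$ norm is $o_P(\tau)$, which is $o_P(\sigma_v+\sigma_{v_1})$ by Lemma 8. In particular $|\sigma_{v_1}-\sigma_v|=o_P(\sigma_v+\sigma_{v_1})$, and the claims follow. ∎

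### B.3 Proof of Theorem 3

Write $T(v)=T(\beta(v),v)$. Let $\chi$ be smooth with compact support, let $G\sim\mathcal N(0,1)$, and put $\chi_0=\chi-\mathbb E\chi(G)$. Let $\vartheta=\vartheta_N$ be any nonrandom measurable function with $|\vartheta|\le1$ that vanishes outside $J$. We first prove

$$\mathbb E\Big|\int_J\vartheta(v)\chi_0(T(v))\,dv\Big|\to0. \tag{6}$$

Fix $L$. Shifting the variable of integration by $wh$, for $w\le L$, changes the integral by $O(Lh)$. The left side of (6) is therefore at most $|J|\,\mathcal E_{N,L}+o(1)$, where, at a random target,

$$\mathcal E_{N,L}=\mathbb E\Big|\frac1L\sum_{w=1}^L\vartheta(v_w)\chi_0(T(v_w))\Big| .$$

*Step 1: the array.* The windows $B(v_1),\dots,B(v_L)$ are disjoint. Let $\mathcal F$ record $v$, the folds, the random seeds, the window (if any) containing each $V_i$, and all observations outside these windows. Let $m_{kw}$ be the number of observations of fold $k$ in window $w$, and put $m=\lceil n\pi_v\rceil$. The counts are binomial, so Lemma 9 gives $m_{kw}/m\to1$ in probability.

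Given $\mathcal F$, the observations inside the windows are independent. Those in cell $(k,w)$ yield i.i.d. vectors $y_{kwj}\sim\mu_{v_w}$ for $j\le m_{kw}$. If $m_{kw}<m$, extend this list to length $m$ with fresh draws. Using independent randomization and the coupling of Lemma 9, attach to each $y_{kwj}$ a vector $x_{kwj}\sim\mu_v$. Also draw an independent $\mathsf g_{kw}\sim\mathcal N(0,1)$.

Let $\xi_{kw}$ consist of the observations in the cell and all of its auxiliary variables, and put

$$x_{kw}=(x_{kw1},\dots,x_{kwm},\mathsf g_{kw}).$$

Given $\mathcal F$, this array satisfies the conditions of Lemma 6, and the fits with index $k$ are functions of $\xi_{-k}$.

*Step 2: a common score for all columns.* Given $\mathcal F$ and $\xi_{-k}$, the difference

$$\sum_{j\le m_{kw}}s_{v_w}^k(y_{kwj})-\sum_{j\le m}s_v^k(x_{kwj})$$

is a sum of independent centered terms. By Lemma 9 its conditional variance is

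$$m\,o_P(\sigma_v^2)+|m_{kw}-m|\,O_P(\sigma_v^2)=o_P(m\sigma_v^2).$$

Define

$$G_{kw}=\frac1{\sigma_{k,v}\sqrt m}\sum_{j\le m}s_v^k(x_{kwj})\qquad\text{if }0<\|s_v^k\|_{4,v}\le m^{1/12}\sigma_{k,v},$$

and $G_{kw}=\mathsf g_{kw}$ otherwise. In the second case $\sigma_{k,v}\le m^{-1/12}\|s_v^k\|_{4,v}=o_P(\sigma_v)$, so that fold contributes negligibly. Lemmas 8 and 9 now give

$$T(v_w)=a^\top G_w+o_P(1),\qquad G_w=(G_{kw})_{k\le K},\quad a=(\sigma_{k,v}/\sigma_v)_{k\le K}. \tag{7}$$

The unit vector $a$ may depend on all the data, but it does not depend on $w$.

*Step 3: decoupling.* Given $\mathcal F$, the variable $G_{kw}$ is the same function of $(x_{kw},\xi_{-k})$ for every $w$. Given also $\xi_{-k}$, it has mean zero and variance one. In the first case above, its standardized summands have third absolute moment at most $m^{1/4}$. By Lindeberg's replacement bound, its conditional characteristic function is therefore within $C|t|^3m^{-1/4}$ of $e^{-t^2/2}$.

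For a nonrandom unit vector $u$, apply the second bound of Lemma 6, conditionally on $\mathcal F$, to the factors $\exp(\mathrm itu_kG_{kw})$. This gives

$$\mathbb E\Big|\frac1L\sum_w\vartheta(v_w)\big(e^{\mathrm itu^\top G_w}-e^{-t^2/2}\big)\Big|\le CL^{-\delta_K/2}+C|t|^3(Nh)^{-1/4}.$$

Integrating against the rapidly decreasing Fourier transform of $\chi$ yields

$$\mathbb E\Big|\frac1L\sum_w\vartheta(v_w)\chi_0(u^\top G_w)\Big|\le C_\chi L^{-\delta_K/2}+o(1).$$

To handle the random vector $a$, let $\mathcal U_\eta$ be a finite $\eta$-net of the unit sphere in $\mathbb R^K$. Replace $a$ by the nearest point of the net, and bound the maximum over the net by the sum. Since $\mathbb E\|G_w\|\le\sqrt K$, (7) gives

$$\limsup_N\mathcal E_{N,L}\le|\mathcal U_\eta|\,C_\chi L^{-\delta_K/2}+\eta\sqrt K\,\|\chi'\|_\infty .$$

Letting $L\to\infty$ and then $\eta\to0$ proves (6).

*Step 4: coverage.* Given $\eta>0$, choose smooth compactly supported $\chi_\pm$ such that $\chi_-\le\mathbf 1_{[-z_{\alpha,N},z_{\alpha,N}]}\le\chi_+$ for large $N$ and $\mathbb E(\chi_+-\chi_-)(G)\le\eta$. Apply (6) to $\chi_-$ with weight $\vartheta$, and to $\chi_+-\chi_-$ with weight $\mathbf 1_J$. We obtain

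$$\limsup_N\mathbb E\Big|\int_J\vartheta(v)\big(\mathbf 1\{\beta(v)\in\mathcal C(v)\}-(1-\alpha)\big)\,dv\Big|\le2|J|\eta .$$

Since $\eta$ is arbitrary, the limit is zero. Taking $\vartheta(v)$ to be the sign of $\mathbb P(\beta(v)\in\mathcal C(v))-(1-\alpha)$ on $J$ gives the first claim. Taking $\vartheta=\mathbf 1_J$ gives the second. ∎

### B.4 Proof of Theorem 4

Let $\mathcal G$ be generated by $\tilde W_1,\dots,\tilde W_N$, the folds and the random seeds. The functions $s_v^k$ and the numbers $\sigma_v$ and $\nu$ depend on the data only through the $\hat f^k$, so they are $\mathcal G$-measurable.

With the fit held fixed, put $\bar s^k=\mathbb E[s_v^k\mid\tilde W]$ and $\varrho=\mathbb P(V\in B(v)\mid\tilde W)$. The score vanishes outside the window, so conditional Cauchy–Schwarz gives $(\bar s^k)^2\le\varrho\,\mathbb E[(s_v^k)^2\mid\tilde W]$. By (2) and Lemma 8,

$$\mathbb E(\bar s^k)^2\le\pi_v\,\mathbb E_v[\varrho\,(s_v^k)^2]\le\pi_v\|s_v^k\|_{4,v}^2(\mathbb E_v\varrho)^{1/2}=o_P(\pi_v\sigma_v^2).$$

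Since $\mathbb E\bar s^k=0$, (5) and Jensen's inequality give the following, with sums over all $k$ and $i\in I_k$:

$$\sum\bar s^k(\tilde W_i)=o_P(\sigma_v\sqrt{n\pi_v}),\qquad\sum\bar s^k(\tilde W_i)^2=o_P(n\pi_v\sigma_v^2),$$

$$\sum\mathbb E[(s_v^k)^2\mid\tilde W=\tilde W_i]=n\pi_v\sigma_v^2(1+o_P(1)),\qquad\sum\mathbb E[(s_v^k)^4\mid\tilde W=\tilde W_i]=O_P(n\pi_v\sigma_v^4).$$

Up to $o_P(1)$, the variable $M(v)$ is thus the sum of the terms $(s_v^k(W_i)-\bar s^k(\tilde W_i))/(\sigma_v\sqrt{n\pi_v})$. Given $\mathcal G$, these terms are centered and independent, within and across folds. Their conditional variances sum to $1+o_P(1)$, and their conditional fourth moments sum to $O_P(1/(Nh))$. Lyapunov's theorem gives

$$\sup_t|\mathbb P(M(v)\le t\mid\mathcal G)-\Phi(t)|\to0\quad\text{in probability.}$$

Since $\nu$ is $\mathcal G$-measurable, Lemma 8 and the uniform continuity of $\Phi$ complete the proof. ∎

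## Appendix C Proofs of Propositions 1 and 5

Consider Proposition 5.1 and fix $v$. The window $B(v)$ is covered by two adjacent bins $A_1,A_2$. Pass to a subsequence along which the position of their common endpoint relative to the window converges. The integrals of $\kappa$ and $\kappa^2$ over $(A_j-v)/h$ then have limits $\theta_j$ and $q_j$, with $\theta_1+\theta_2=1$ and $q_1+q_2=\int\kappa^2$.

With sums over those $i\in I_k$ that have $U_i=u$ and $V_i\in A_j$, define

$$\mathsf E_{ujk}=\sqrt{\frac p{nh}}\sum\kappa\Big(\frac{V_i-v}h\Big)Z_i\epsilon_i,\qquad\mathsf D_{ujk}=\sqrt{\frac p{nLh}}\sum Z_iD_i .$$

By the central limit theorem, these pairs converge jointly to independent centered Gaussian pairs, which we denote by the same symbols. Their variances are $q_j$ and $1$, and their covariance is $\rho\theta_j/\sqrt L$.

The slope $\hat a_{A_j}^k(u)$ is a common constant times $\mathsf S_{ujk}=\sum_{k'\ne k}\mathsf D_{ujk'}$. Applying the law of large numbers in the denominator, $T(\beta(v),v)$ converges in distribution to

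$$\frac{\sum_{u=1}^p\sum_{j,k}\mathsf E_{ujk}\mathsf S_{ujk}}{\big(\sum_{u=1}^p\sum_{j,k}q_j\mathsf S_{ujk}^2\big)^{1/2}} .$$

Both sums over $u$ have i.i.d. terms. In the numerator the terms have mean zero and variance $K(K-1)\sum_j(q_j+\rho^2\theta_j^2/L)$. Under the square root they have mean $K(K-1)\int\kappa^2$. Their fourth moments are bounded uniformly in the position of the bins. As $p\to\infty$, the ratio therefore converges, uniformly in that position, to a centered normal law with variance

$$1+\frac{\rho^2(\theta_1^2+\theta_2^2)}{L\int\kappa^2}\ \ge\ 1+\frac{\rho^2}{2L\int\kappa^2}.$$

A sufficiently large fixed $p$ thus gives the stated undercoverage for every $v$ and along every such subsequence.

Proposition 5.2 is the same calculation with the single bin $B(v^*)$, so that $L=1$ and $\theta_1=1$. Proposition 1 is the same calculation with the single bin $[0,1]$, $h=L=1$ and constant weights, which gives the variance $1+\rho^2$.

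It remains to check the assumptions. In the Example, $b^k=e^k=f-\phi=0$, and Assumptions 3.1 and 4 are immediate. On a window, $|r^k|$ takes at most $2p$ values, each of exact order $(Nh)^{-1/2}$ in probability. This gives Assumption 2. In part 2, $\omega_v^k=0$ for all $v$. In part 1, $\omega_v^k=0$ unless a bin endpoint lies in $(v-h/2,v+3h/2)$, which happens on a fraction at most $2/L+o(1)$ of $J$. ∎
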